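\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bQ}{\mathbb Q}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\newcommand{\sG}{\mathsf G}
\newcommand{\sD}{\mathsf D}
\newcommand{\sK}{\mathsf K}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{SHARP RANGE CONDITIONS FOR LINEAR MEAN FIELD CONTROL WITH A SEPARATE DIFFUSION CONTROL AND NONCONVEX TERMINAL COSTS}
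\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider mean-field control of the linear system $dX=(FX+\bar F\,\bE X+GV)dt+(\eta+DZ)dw$, whose drift and diffusion are steered by separate controls $V$ and $Z$. The pair $(F,G)$ is controllable, the initial law has a density, and the noise may be degenerate. The running cost is quadratic and coercive in the controls. The terminal cost is any lower semicontinuous function of the law that is bounded below. We prove that optimal controls, adapted to the initial state and the noise, exist for all such problems of finite value if and only if $\im D\subset\im\eta$ and $\im(FD)\subset\im\eta+\im G$. Under these conditions, every reachable law is reached by a unique cheapest control, which is a feedback. This extends the existence and uniqueness theorems for Brenier maps, Schr\"odinger bridges and Schr\"odinger--Bass bridges. For terminal costs that are also Lipschitz, the first inclusion alone is necessary and sufficient. The proof rests on the reproducing kernel of the problem, which acts on martingale increments as a multiplication by a matrix.
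\end{abstract}

\section{INTRODUCTION}

\paragraph{Context.} We study the mean-field control (MFC) problem
\begin{equation}\label{eq:mfc}
\min_{V,Z}\ J(V,Z)+\Phi(\mu_T),\qquad dX=(FX+\bar F\bar X+GV)\,dt+(\eta+DZ)\,dw,\qquad X(0)\sim m .
\end{equation}
Here $w$ is a Wiener process, $\bar X=\bE X$, the running cost $J$ is quadratic, and $\mu_T$ is the law of $X(T)$. For $D=0$, \citet{AB23} showed that the controlled trajectories, seen as adapted push-forward maps, form a reproducing kernel Hilbert space. One of their aims was to treat terminal costs, such as a relative entropy, that Riccati equations cannot handle. They derived a first-order condition for such costs with deterministic dynamics, and left controlled diffusions as an open question.

To carry out this program one must know whether the minimum is attained in that Hilbert space. As a function of the trajectory, $\Phi(\mu_T)$ is in general neither convex nor weakly lower semicontinuous, and compactness can be lost in two ways. First, a minimizing sequence may oscillate, so that its limit uses randomness other than $X(0)$ and $w$. For $\eta=D=0$ this is the difference between the problems of Monge and of Kantorovich. Second, a diffusion control of size $s^{-1/2}$ on an interval of length $s$ has bounded cost and becomes a jump as $s\to0$. We determine the systems for which neither phenomenon prevents existence.

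\paragraph{Related work.} Hilbert space methods solve MFC problems with smooth costs under convexity-type assumptions \citep{BGY20}, also when the volatility is controlled \citep{BHY23}. Without convexity, compactification gives optimal controls on an enlarged probability space \citep{ENJ87,Lac17}. It does not tell whether the enlargement is needed.

More is known when $\Phi$ imposes $\mu_T=\nu$. Without noise, a unique optimal map exists as soon as $m$ has a density \citep{Bre91,HPR11}. When the drift control and the noise use the same channel, the problem is a Schr\"odinger bridge \citep{DP91,CGP17}, and \citet{MT06} allow general drift costs with a fixed nondegenerate diffusion. For different channels, \citet{CGP16} study Gaussian laws and \citet{BECH26} propose a numerical method. With a controlled diffusion, \citet{TT13} obtain weak solutions under a coercivity assumption that excludes costs quadratic in the volatility. The martingale case is treated by \citet{BBHK20}.

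The closest results concern the Schr\"odinger--Bass bridge of \citet{AHLMPT26} and \citet{HLMPT26}. It corresponds to $F=\bar F=0$ and $G=D=\eta=I$, with scalar control weights and no running cost on the state. \citet{HPT26} prove existence and uniqueness for all such weights and all marginals with a second moment. These works use duality and explicit heat kernel formulas, and such formulas are not available for \eqref{eq:mfc} in general.

Several ideas in our proof come from elsewhere. We compare conditionally independent copies of a weak solution, as do \citet{YW71}. We exchange their futures, in the spirit of \citet{BCH17}. We combine a maximal function with a logarithmic scale, as do \citet{CDL08}. Absolute continuity of the initial law replaces ellipticity, as it does in \citet{CS22} for smooth costs and an uncontrolled diffusion. For $D=0$, expressions of a control energy through the martingale of the target appear in \citet{BSV17} and \citet{EM20}.

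\paragraph{Contributions.} Let $F,G,D,\eta$ be constant, with $(F,G)$ controllable, and let $m$ have a density. Existence is governed by the two inclusions
\begin{align}
\im D&\subset\im\eta,\tag{A1}\label{A1}\\
\im(FD)&\subset\im\eta+\im G.\tag{A2}\label{A2}
\end{align}
If both hold, every reachable law is reached by a unique cheapest control, and this control is a feedback (Theorem~\ref{thm:steer}). Together they are necessary and sufficient for \eqref{eq:mfc} to have a solution for all running costs and all lower semicontinuous $\Phi$ bounded below, whenever the value is finite. If $\Phi$ is also required to be Lipschitz, the exact condition is \eqref{A1} alone (Theorem~\ref{thm:main}). In words:
\begin{center}
\emph{The diffusion control must act where there is already noise,\\ and the drift it induces must lie where there is noise or a drift control.}
\end{center}
Condition \eqref{A2} resembles controlled invariance \citep{Won85}. It is automatic for nondegenerate noise, but it fails for a particle whose velocity has a controlled drift and a controlled volatility.

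Our diffusion coefficient does not depend on the state, and the two controls are separate. In particular, mean-variance portfolio selection, where one control enters both terms, is not covered.

Section~\ref{sec:problem} states the results and reduces the problem by completion of square. Section~\ref{sec:kernel} introduces relaxed controls and inverts their kernel. Sections~\ref{sec:before} and~\ref{sec:final} show that optimal relaxed controls use no extra randomness, first before time $T$ and then at time $T$. Section~\ref{sec:solve} proves sufficiency and Section~\ref{sec:nec} proves necessity.

\section{MFC PROBLEMS WITH CONTROLLED DIFFUSION}\label{sec:problem}

\subsection{PRELIMINARIES}

Let $w$ be a Wiener process in $\R^q$, $q\ge1$, and let $X(0)$ be independent of $w$ with law $m\in\cP_2(\R^n)$. We denote by $(\cW^t)$ the completed filtration that they generate. A square integrable $\cW^t$-measurable variable is thus a random push-forward map in the sense of \citet{AB23}. A \emph{control} is a pair $(V,Z)$ of square integrable $(\cW^t)$-progressive processes with values in $\R^d$ and $\R^{k\times q}$. Its state is given by \eqref{eq:mfc}, and its running cost is
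\begin{equation}\label{eq:J}
J(V,Z)=\frac12\,\bE\int_0^T\Big[M(X-\bar X)\cdot(X-\bar X)+\bar M\bar X\cdot\bar X+NV\cdot V+\tr(Z^*RZ)\Big]dt .
\end{equation}
The matrices $F,G,D,\eta$ are constant. We call $\bar F,M,\bar M,N,R$ the \emph{weights}. They are continuous functions of time, $M$ and $\bar M$ are positive semidefinite, $N$ and $R$ are positive definite, and $R$ is $C^1$. Throughout the article we assume that
\begin{equation}\tag{S}\label{S}
(F,G)\text{ is controllable, and either $m$ is absolutely continuous or $\eta$ is onto.}
\end{equation}

We write $W_1,W_2$ for the Wasserstein distances. A terminal cost $\Phi:\cP_2(\R^n)\to\R\cup\{+\infty\}$ is \emph{admissible} if it is bounded below and lower semicontinuous for $W_1$. Examples are $\mathrm{KL}(\cdot\,|\,\pi)$, $\mathrm{KL}(\pi\,|\,\cdot)$, $W_2(\cdot,\pi)^2$, and the constraint $\mu_T=\pi$. The cost of steering $m$ to $\nu$ is
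\[
\cC(\nu):=\inf\{J(V,Z)\ :\ \mu_T=\nu\}\in[0,+\infty].
\]

\subsection{MAIN RESULTS}

\begin{thm}\label{thm:steer}
Assume \eqref{S}, \eqref{A1} and \eqref{A2}. Then $\cC$ is lower semicontinuous for $W_1$. If $\cC(\nu)<\infty$, exactly one control satisfies $\mu_T=\nu$ and $J=\cC(\nu)$, and it is a Borel function of $(t,X(t))$. Allowing controls adapted to a larger filtration, in which $w$ is still a Wiener process, gives neither a smaller cost nor another minimizer.
\end{thm}

\begin{thm}\label{thm:main}
Fix $T>0$ and $F,G,D,\eta,m$ satisfying \eqref{S}.
\begin{enumerate}
\item[(i)] Problem \eqref{eq:mfc} has an optimal control for all weights and all admissible $\Phi$ for which its value is finite if and only if \eqref{A1} and \eqref{A2} hold. Otherwise there is a counterexample with $\Phi$ bounded and $W_1$-continuous.
\item[(ii)] It has an optimal control for all weights and all admissible $W_2$-Lipschitz $\Phi$ if and only if \eqref{A1} holds.
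\item[(iii)] Assume \eqref{A1} and \eqref{A2}. If $\Phi$ is admissible and convex along mixtures, and the value is finite, then two optimal controls with the same terminal mean coincide. If moreover $\bar F=0$ and $\bar M=M$, the optimal control is unique.
\end{enumerate}
\end{thm}

\begin{remark}[Examples]
Both conditions hold if $D=0$, and both hold if $\eta$ is onto. They also hold for the following system, where the noise is degenerate and the diffusion is controlled:
\[
dX_1=X_2\,dt,\qquad dX_2=X_3\,dt+dw_1,\qquad dX_3=V\,dt+Z_1\,dw_1+(1+Z_2)\,dw_2 .
\]
The kinetic Schr\"odinger--Bass system $dX_1=X_2\,dt$, $dX_2=V\,dt+(1+Z)\,dw$ satisfies \eqref{A1} but not \eqref{A2}. When a condition fails, particular costs may of course still have a minimizer. We do not determine whether \eqref{A2} is needed for existence when only constraints $\mu_T=\nu$ are considered.
\end{remark}

\subsection{REDUCTION BY COMPLETION OF SQUARE}\label{sec:reduction}

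As in \citet{AB23}, we separate the means $\bar X,\bar V$ from the deviations $\widetilde X=X-\bar X$ and $\widetilde V=V-\bar V$:
\begin{equation}\label{eq:split}
\frac{d\bar X}{dt}=(F+\bar F)\bar X+G\bar V,\qquad d\widetilde X=(F\widetilde X+G\widetilde V)\,dt+(\eta+DZ)\,dw .
\end{equation}
Then $J=\bar J(\bar V)+\widetilde J(\widetilde V,Z)$. Write $\bar\nu$ for the mean of $\nu$ and $\widetilde\nu$ for its centred translate. The constraint $\mu_T=\nu$ splits into $\bar X(T)=\bar\nu$ and $\widetilde X(T)\sim\widetilde\nu$.

The problem for the mean is deterministic, coercive and strictly convex. Its value $\bar\cC(\bar\nu)$ is lower semicontinuous, and it has a unique solution when this value is finite. In the problem for the deviation we may drop the requirement $\bE\widetilde V=0$. Indeed, if a control joins two centred laws, subtracting $\bE\widetilde V$ preserves the terminal state, and it lowers the cost strictly unless $\bE\widetilde V=0$.

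Let $P\succeq0$ and $\Psi$ solve
\begin{align*}
\dot P+PF+F^*P-PGN^{-1}G^*P+M&=0,& P(T)&=0,\\
\dot\Psi+\Psi(F-GN^{-1}G^*P)&=0,&\Psi(T)&=I.
\end{align*}
Set $\hat R=R+D^*PD$ and $\Pi=I-D\hat R^{-1}D^*P=(I+DR^{-1}D^*P)^{-1}$. We make the bijective change of controls
\[
v=N^{1/2}(\widetilde V+N^{-1}G^*P\widetilde X),\qquad z=\hat R^{1/2}(Z+\hat R^{-1}D^*P\eta).
\]
It\^o's formula, applied to $P\widetilde X\cdot\widetilde X$ and to $\Psi\widetilde X$, gives
\begin{equation}\label{eq:normal}
\widetilde J=J_0+\frac12\,\bE\int_0^T(|v|^2+|z|^2)\,dt,\qquad
\Psi(t)\widetilde X(t)=\xi+\int_0^t\sG v\,dr+\int_0^t(\sigma+\sD z)\,dw .
\end{equation}
The constant $J_0$ does not depend on the control, and
\[
\xi=\Psi(0)\widetilde X(0),\qquad\sG=\Psi GN^{-1/2},\qquad\sD=\Psi D\hat R^{-1/2},\qquad\sigma=\Psi\Pi\eta .
\]
The matrix $\sG$ is continuous, and $\sD,\sigma$ are $C^1$. Feedback preserves controllability, so
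\[
\Gamma(t):=\int_t^T\sG\sG^*\,dr\quad\text{is invertible for }t<T .
\]
By \eqref{S}, either the law $m_0$ of $\xi$ is absolutely continuous, or $\sigma(t)$ is onto for all $t$.

Under \eqref{A1} we can write $D=\eta O$, and then $\Psi\eta=\sigma(I+OR^{-1}D^*P\eta)$. Hence
\begin{equation}\label{eq:N1}
\sD=\sigma O_1\quad\text{with $O_1$ continuous.}
\end{equation}
Differentiating $\sD$ produces the term $-\Psi FD\hat R^{-1/2}$ and two terms that begin with $\Psi G$ and $\Psi D$. So if \eqref{A2} holds as well,
\begin{equation}\label{eq:N2}
\dot\sD=\sigma O_2+\sG O_3\quad\text{with $O_2,O_3$ continuous.}
\end{equation}
Sections~\ref{sec:kernel}--\ref{sec:final} deal with the form \eqref{eq:normal}. They do not use that the laws are centred.

\section{KERNEL ASSOCIATED WITH THE RELAXED PROBLEM}\label{sec:kernel}

\subsection{RELAXED CONTROLS}

A \emph{basis} is a probability space carrying a filtration $(\cF_t)_{0\le t\le T}$ that satisfies the usual conditions, a $\sigma$-algebra $\cF_{0-}\subset\cF_0$, an $(\cF_t)$-Wiener process $w$, and an $\cF_{0-}$-measurable variable $\xi$ of law $m_0$. For an integrable variable $\zeta$ we write $\zeta_t=\bE_t\zeta=\bE[\zeta|\cF_t]$ for its c\`adl\`ag martingale, indexed by $\{0-\}\cup[0,T]$. Integrals over $[0,t]$ include the jump at time $0$. Whenever we enlarge a filtration, we take its usual augmentation, which preserves c\`adl\`ag martingales.

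We still denote by $(\cW^t)$ the filtration of $(\xi,w)$. The future increments of $w$ are independent of $\cF_t$, so
\begin{equation}\label{eq:immersion}
\bE[h|\cW^T]=\bE[h|\cW^t]\quad\text{for all }h\in L^1(\cF_t).
\end{equation}

A \emph{relaxed control} is a pair $u=(v,\Lambda)$ on some basis, where $v$ is progressive and $\Lambda$ is a martingale in $\R^k$ with $\Lambda_{0-}=0$, such that
\[
\|u\|^2:=\bE\int_0^T|v|^2dt+\bE|\Lambda_T|^2<\infty .
\]
Its terminal state is $Y=\xi+\int_0^T\sigma\,dw+\cL u$, where
\begin{equation}\label{eq:L}
\cL u:=\int_0^T\sG v\,dt+\int_{[0,T]}\sD\,d\Lambda=\int_0^T(\sG v-\dot\sD\Lambda)\,dt+\sD(T)\Lambda_T .
\end{equation}
It is \emph{strict} if $\Lambda=\int z\,dw$ and $(v,z)$ is $(\cW^t)$-progressive. Strict controls are exactly those of \eqref{eq:normal}. Let $c(\nu)$ be the infimum of $\|u\|^2$ over all bases and all relaxed controls with $Y\sim\nu$. We call $u$ \emph{optimal} if it attains this infimum for its own terminal law.

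\begin{prop}\label{prop:compact}
The function $c$ is lower semicontinuous for narrow convergence, and the infimum $c(\nu)$ is attained when it is finite.
\end{prop}

The proof is a standard compactness argument, given in the Appendix. Our task is to show that optimal relaxed controls are strict. It suffices to look at the terminal state.

\begin{lem}\label{lem:strict}
If $u$ is optimal and $Y$ is $\cW^T$-measurable, then $u$ is strict.
\end{lem}

\begin{proof}
Let $u'=\bE[u|\cW^T]$. By \eqref{eq:immersion} it is $(\cW^t)$-adapted, and $\Lambda'_t=\bE[\Lambda_T|\cW^t]$ starts from $\bE[\Lambda_T|\xi]=0$. So $u'$ is strict, by martingale representation. By \eqref{eq:L}, $\cL u'=\bE[\cL u|\cW^T]=\cL u$. Since $\|u\|^2=\|u'\|^2+\|u-u'\|^2$, optimality forces $u=u'$.
\end{proof}

Any relaxed control can be transferred to the path space of $(\xi,w,\int v\,dt,\Lambda)$, with its natural filtration and $\cF_{0-}=\sigma(\xi)$. This changes neither its norm, nor the law of $(\xi,w,Y)$, nor whether it is strict. We then call it \emph{canonical}. Regular conditional probabilities exist on this space.

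\subsection{THE KERNEL AND ITS INVERSE}

Fix a basis, and let $\cL_tu=\int_0^t\sG v\,dr+\int_{[0,t]}\sD\,d\Lambda$. Equip the trajectories $t\mapsto\cL_tu$ with the least norm of a control that produces them. They form a Hilbert space with reproducing kernel $K(s,t)=\cL_s\cL_t^*$. We only need $K:=K(T,T)=\cL\cL^*$. Define
\[
\sK:=\Gamma+\sD\sD^*\ \text{ on }[0,T],\qquad\kappa:=\sK^{-1}\ \text{ and }\ Q:=\Gamma^{-1}-\kappa\ \text{ on }[0,T).
\]
These matrices are $C^1$. The resolvent identity, and the fact that $\Gamma^{-1}$ is nondecreasing, give
\begin{equation}\label{eq:Q}
Q=\kappa\sD(I+\sD^*\Gamma^{-1}\sD)\sD^*\kappa\succeq0,\qquad-\dot\kappa\preceq\dot Q .
\end{equation}

\begin{prop}\label{prop:kernel}
For $\Upsilon\in L^2(\cF_T;\R^n)$,
\begin{equation}\label{eq:kernel}
K\Upsilon=\int_0^T\sG\sG^*\Upsilon_r\,dr+\int_{[0,T]}\sD\sD^*d\Upsilon_r=\Gamma(0)\Upsilon_{0-}+\int_{[0,T]}\sK(r)\,d\Upsilon_r .
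\end{equation}
If $t<T$ and $\zeta\in L^2(\cF_t;\R^n)$, the equation $\cL u=\zeta$ has a solution of least norm. Its whole path is $\cF_t$-measurable, and its squared norm is
\begin{equation}\label{eq:norm}
|\zeta|_K^2:=\bE\big[\Gamma(0)^{-1}\zeta_{0-}\cdot\zeta_{0-}\big]+\bE\int_{[0,t]}\tr\big(\kappa\,d[\zeta,\zeta]\big)=\bE[\kappa(t)\zeta\cdot\zeta]+\cB_t(\zeta),
\end{equation}
where
\[
\cB_t(\zeta):=\bE\Big[Q(0)\zeta_{0-}\cdot\zeta_{0-}-\int_0^t\dot\kappa(r)\zeta_r\cdot\zeta_r\,dr\Big].
\]
\end{prop}

The first integral in \eqref{eq:kernel} is the stochastic kernel of \citet{AB23}. The second comes from the diffusion control.

\begin{proof}
The adjoint of $\cL$ is $\cL^*\Upsilon=(\sG^*\Upsilon_\cdot\,,\int_{[0,\cdot]}\sD^*d\Upsilon)$. This gives the first equality in \eqref{eq:kernel}. The second is an integration by parts, since $\dot\Gamma=-\sG\sG^*$ and $\Gamma(T)=0$.

Take $\Upsilon=\Gamma(0)^{-1}\zeta_{0-}+\int_{[0,t]}\kappa\,d\zeta_r$. Then $K\Upsilon=\zeta$. So $\cL^*\Upsilon$ is the solution of least norm, and its squared norm is $\bE[\Upsilon\cdot\zeta]$. This is the first expression in \eqref{eq:norm}. The second follows from It\^o's formula for $\kappa(r)\zeta_r\cdot\zeta_r$.
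\end{proof}

\subsection{OPTIMALITY AT INTERMEDIATE TIMES}

For $t<T$, a relaxed control splits orthogonally as $u=u^-+u^+$, with $u^-=(\bE_tv,\Lambda_{\cdot\wedge t})$. The part $u^+$ vanishes on $[0,t]$ and has zero conditional mean given $\cF_t$. Since $\cL u^-=\bE_t\cL u$,
\begin{equation}\label{eq:pyth}
\|u\|^2\ge|\bE_t\cL u|_K^2+\|u^+\|^2 .
\end{equation}
On any basis, set $\Xi_t=\int_0^t\kappa\sigma\,dw$ and, for $\zeta\in L^2(\cF_t;\R^n)$,
\begin{equation}\label{eq:S}
\cS_t(\zeta):=\cB_t(\zeta)-2\,\bE\big[\zeta\cdot(\Gamma(0)^{-1}\xi+\Xi_t)\big].
\end{equation}

\begin{prop}\label{prop:inter}
Let $u$ be optimal and canonical, and let $0<t<T$. On any other basis, let $\zeta$ be $\cF'_t$-measurable with the same law as $Y_t=\bE_tY$. Then $\cS_t(\zeta)\ge\cS_t(Y_t)$.
\end{prop}

\begin{proof}
Let $\mathcal E(\zeta)=|\zeta-\xi-\int_0^t\sigma\,dw|_K^2$, computed on the basis that carries $\zeta$. By \eqref{eq:norm}, $\mathcal E(\zeta)-\cS_t(\zeta)$ equals $\bE[\kappa(t)\zeta\cdot\zeta]$ plus a constant that does not depend on the basis. So it suffices to compare the values of $\mathcal E$. By \eqref{eq:pyth}, $\|u\|^2\ge\mathcal E(Y_t)+\|u^+\|^2$.

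On the second basis, let $u'$ be the least norm solution of $\cL u'=\zeta-\xi'-\int_0^t\sigma\,dw'$. Couple the two spaces by the measure $\bP'(d\omega')\,\bP(d\omega\,|\,Y_t=\zeta(\omega'))$. Use the filtration $\cF'_r$ for $r<t$ and $\cF'_t\otimes\cF_r$ for $r\ge t$. Take $\xi'$ as initial state. As noise, take $w'$ up to time $t$, followed by the increments of $w$.

The two factors are conditionally independent given $Y_t=\zeta$. Therefore the increments after $t$ of an $(\cF_r)$-martingale remain martingale increments, and we have defined a basis. For the same reason $u^+$ is orthogonal to $u'$, which is $\cF'_t$-measurable. The relaxed control $u'+u^+$ has terminal state $\zeta+(Y-Y_t)=Y$ and squared norm $\mathcal E(\zeta)+\|u^+\|^2$. By optimality this is at least $\|u\|^2$.
\end{proof}

\section{NO RANDOMIZATION BEFORE THE FINAL TIME}\label{sec:before}

In this section $u$ is optimal and canonical. We prove the following result.

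\begin{prop}\label{prop:before}
Under \eqref{eq:N1}, $Y_t$ is $\cW^T$-measurable for every $t<T$.
\end{prop}

We first show that two copies of $Y_t$ cannot separate quickly in the directions seen by the noise. We then show that a separation in the other directions would make it profitable to exchange initial points.

\subsection{A MONOTONICITY PROPERTY}

Introduce the process
\begin{equation}\label{eq:U}
U_t:=\Gamma(0)^{-1}\xi-Q(0)Y_{0-}+\int_0^t\dot\kappa(r)Y_r\,dr+\Xi_t .
\end{equation}
It plays the role of the auxiliary F\"ollmer process in the Schr\"odinger--Bass system \citep{HPT26}. Expanding \eqref{eq:S} gives, for $h\in L^2(\cF_t;\R^n)$,
\begin{equation}\label{eq:expand}
\cS_t(Y_t+h)=\cS_t(Y_t)-2\,\bE[h\cdot U_t]+\cB_t(h).
\end{equation}

\begin{lem}\label{lem:mono}
For $0<t<T$, the support $\Sigma_t$ of the law of $(U_t,Y_t)$ is monotone: $(x-x')\cdot(y-y')\ge0$ for all $(x,y),(x',y')\in\Sigma_t$.
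\end{lem}

\begin{proof}
Take the product of two independent copies of the basis, with initial state $\xi^1$ and noise $w^1$. At time $t$, add to the filtration an independent Bernoulli variable $\beta$ of mean $\varepsilon$. Let
\[
E=\{(Y^1_t-Y^2_t)\cdot(U^1_t-U^2_t)<0\},\qquad h=\beta\one_E\,(Y^2_t-Y^1_t).
\]
The event $E$ is symmetric in the two copies, so $Y^1_t+h$ has the law of $Y_t$. For $r<t$ we have $h_r=\varepsilon\,\bE_r[\one_E(Y^2_t-Y^1_t)]$, whence $\cB_t(h)=O(\varepsilon^2)$. Proposition~\ref{prop:inter}, \eqref{eq:expand} and symmetry give
\[
0\le\varepsilon\,\bE\big[\one_E\,(Y^1_t-Y^2_t)\cdot(U^1_t-U^2_t)\big]+O(\varepsilon^2).
\]
Thus $\bP(E)=0$. The inequality defining $E$ is an open condition, so no pair of points of $\Sigma_t$ satisfies it.
\end{proof}

\subsection{AN ESTIMATE IN THE DIRECTIONS OF THE NOISE}

Fix $t_1\in(0,T)$. Constants $C$ may depend on $t_1$ and may change from line to line.

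\begin{lem}\label{lem:key}
There is a measurable process $\lambda\ge1$, with $\bE\int_0^{t_1}\lambda_t\,dt<\infty$, that has the following property. For almost every $t\le t_1$ there is an event $\Omega_t$ of probability one such that, for all $\omega,\omega'\in\Omega_t$ and $\gamma\in(0,1]$, the vector $a=Y_t(\omega)-Y_t(\omega')$ satisfies
\begin{equation}\label{eq:key}
|\sigma(t)^*\kappa(t)a|\le C\gamma|a|+\frac C\gamma\big(\lambda_t(\omega)+\lambda_t(\omega')\big)\,|U_t(\omega)-U_t(\omega')| .
\end{equation}
\end{lem}

\begin{proof}
Let $s_0=\min(1,(T-t_1)/2)$, and let $[Y]$ be the trace of the quadratic variation of $(Y_t)$. Set $\ell_t=\sup_s s^{-1/2}([Y]_{t+s}-[Y]_t)^{1/2}$, the supremum being over rational $s\in(0,s_0]$. By the weak Hardy--Littlewood inequality, the set $\{t\le t_1:\ell_t>y\}$ has measure at most $C[Y]_T/y^2$. Hence $\bE\int_0^{t_1}\ell_t\,dt<\infty$. Define $\lambda_t=1+|Y_t|^2+\bE_t\ell_t$, using the optional projection. The conditional Burkholder--Davis--Gundy inequality gives
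\begin{equation}\label{eq:bdg}
\bE_t\sup_{0\le r\le s}|Y_{t+r}-Y_t|\le C\lambda_t\sqrt s .
\end{equation}

Fix $t$ with $\bE\lambda_t<\infty$, and let $\bP_\omega$ be a regular conditional probability given $\cF_t$. Let $\Omega_t$ be the set of $\omega$ such that $\lambda_t(\omega)<\infty$ and, under $\bP_\omega$, the following hold for every rational $s\in(0,s_0]$: the bound \eqref{eq:bdg} is satisfied; $\Xi_{t+s}-\Xi_t$ has its unconditional Gaussian law; and almost surely $(U_t,Y_t)=(U_t(\omega),Y_t(\omega))$ and $(U_{t+s},Y_{t+s})\in\Sigma_{t+s}$. This set has probability one.

Let $\omega,\omega'\in\Omega_t$ with $a\ne0$, and put $\lambda=\lambda_t(\omega)+\lambda_t(\omega')$. Then $|a|\le\lambda$ and $|a|^2\le2\lambda$. Choose a rational $s$ with
\begin{equation}\label{eq:s}
\tfrac12\sqrt{s_0}\,\gamma|a|/\lambda\le\sqrt s\le\sqrt{s_0}\,\gamma|a|/\lambda .
\end{equation}
Let $\varsigma$ be the standard deviation of $a\cdot(\Xi_{t+s}-\Xi_t)$. Since $\sigma^*\kappa$ is Lipschitz on $[0,t_1+s_0]$,
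\begin{equation}\label{eq:std}
\varsigma\ge\sqrt s\,\big(|\sigma(t)^*\kappa(t)a|-Cs|a|\big).
\end{equation}
Under $\bP_\omega$, the event $a\cdot(\Xi_{t+s}-\Xi_t)\le-\varsigma$ has probability greater than $1/7$. By Markov's inequality, for $C$ large it occurs with positive probability together with $|\Xi_{t+s}-\Xi_t|\le C\sqrt s$ and $\sup_{r\le s}|Y_{t+r}-Y_t|\le C\lambda\sqrt s$. In view of \eqref{eq:U} and \eqref{eq:s}, $\Sigma_{t+s}$ therefore contains a point
\[
\Big(U_t(\omega)+(\kappa(t+s)-\kappa(t))Y_t(\omega)+g+x,\ \ Y_t(\omega)+y\Big)
\]
with $a\cdot g\le-\varsigma$, $|g|\le C\sqrt s$, $|y|\le C\gamma|a|$ and $|x|\le Cs|a|$. It contains a similar point built from $\omega'$, this time with $a\cdot g'\ge\varsigma$. Lemma~\ref{lem:mono}, applied to these two points, yields
\[
2\varsigma\le C\gamma|a|\sqrt s+C|a|\big(|U_t(\omega)-U_t(\omega')|+s|a|\big).
\]
Divide by $\sqrt s$ and use \eqref{eq:std}. By \eqref{eq:s} we have $s\le\gamma$, $|a|/\sqrt s\le C\lambda/\gamma$ and $\sqrt s\,|a|^2\le2\gamma|a|$. This proves \eqref{eq:key}.
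\end{proof}

\subsection{PROOF OF PROPOSITION \ref{prop:before}}

\emph{Step 1: two copies with the same noise.} Take two copies of $u$ that share $(\xi,w)$ and are conditionally independent given $(\xi,w)$. Use the filtration $\cF^1_t\vee\cF^2_t$, with $\cF_{0-}=\sigma(\xi)$. If $h$ is bounded and $\cF^2_t$-measurable, then $\bE[h|\cF^1_T]=\bE[h|\cW^t]$ by \eqref{eq:immersion}, and this variable is $\cF^1_t$-measurable. Hence the martingales of each copy remain martingales, and we have a basis. Set
\[
S_t=\tfrac12(Y^1_t+Y^2_t),\qquad\Delta_t=\tfrac12(Y^1_t-Y^2_t),\qquad A_t=\int_0^t|\Delta_r|\,dr .
\]
It suffices to prove that $A_{t_1}=0$ almost surely, for every $t_1<T$. Indeed, $Y^1_t=Y^2_t$ then follows by right continuity, and two conditionally independent copies that coincide are functions of $(\xi,w)$.

We have $\Delta_{0-}=0$, so $|U^1_t-U^2_t|\le CA_t$. Write now $\lambda=\lambda^1+\lambda^2$. By Lemma~\ref{lem:key}, $dt\otimes\bP$-almost everywhere on $[0,t_1]$,
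\begin{equation}\label{eq:key2}
|\sigma^*\kappa\Delta_t|\le C\gamma|\Delta_t|+C\gamma^{-1}\lambda_tA_t\qquad\text{for all }\gamma\in(0,1].
\end{equation}
If $\sigma$ is onto, a small $\gamma$ gives $\dot A\le C\lambda A$, and Gronwall's lemma concludes. From now on $m_0$ has a density $\rho$, and we assume for contradiction that $\bP(A_{t_1}>0)>0$.

\medskip
\emph{Step 2: a regular set of initial points.} Let $p(\xi)=\Gamma(0)^{-1}Y_{0-}$. On the original basis, add an independent uniform variable to $\cF_{0-}$, and replace $\xi$ by any $\cF_{0-}$-measurable $\xi'$ of law $m_0$. This changes $\cS_{t_1}(Y_{t_1})$ by $-2\,\bE[p(\xi)\cdot(\xi'-\xi)]$. By Proposition~\ref{prop:inter}, $(\xi,p(\xi))$ is therefore an optimal coupling for the quadratic cost. So $p$ is $m_0$-almost everywhere the gradient of a convex function \citep{Bre91}.

Such a gradient is differentiable almost everywhere on its domain, by Alexandrov's theorem \citep[see][]{AA99}. Consequently, countably many Borel sets on each of which $p$ is Lipschitz cover $m_0$-almost all of $\R^n$ \citep[Theorem 3.1.8]{Fed69}. We can thus fix a bounded Borel set $B$ and $\rho_0>0$ such that $p$ is Lipschitz on $B$, $\rho_0\le\rho\le1/\rho_0$ on $B$, and the event
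\[
\Omega_*=\{\xi\in B,\ A_{t_1}>0\}
\]
has probability $p_0>0$. Below, the positive constants $C,c_1,c_2$ may depend on these choices, but not on $\varepsilon$ or $\alpha$.

\medskip
\emph{Step 3: choice of a stopping time.} Fix $\varepsilon\in(0,1)$. Call a time $t$ \emph{good} if
\[
A_t\le\varepsilon|\Delta_t|\qquad\text{and}\qquad Q(t)\Delta_t\cdot\Delta_t\le\varepsilon|\Delta_t|^2,
\]
and \emph{bad} otherwise. By \eqref{eq:Q} and \eqref{eq:N1}, $Qa\cdot a\le C|\sigma^*\kappa a|^2$ for all $a$. This is the only use of \eqref{eq:N1} in the proof. Taking for $\gamma$ a small multiple of $\sqrt\varepsilon$ in \eqref{eq:key2}, we find that $|\Delta_t|\le C_\varepsilon\lambda_tA_t$ at almost every bad time.

For $\alpha>0$, let $\tau_\alpha=\inf\{t:A_t\ge\alpha\}\wedge t_1$. The change of variable $\alpha=A_t$ gives, almost surely,
\[
\int_0^{A_{t_1}}\one_{\{\tau_\alpha\text{ bad}\}}\frac{d\alpha}\alpha=\int_0^{t_1}\one_{\{t\text{ bad},\,A_t>0\}}\frac{|\Delta_t|}{A_t}\,dt\le C_\varepsilon\int_0^{t_1}\lambda_t\,dt<\infty .
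\]
Let $E_\alpha=\{\xi\in B,\ \tau_\alpha<t_1,\ \tau_\alpha\text{ good}\}\in\cF_{\tau_\alpha}$. The averages $|\ln\alpha_0|^{-1}\int_{\alpha_0}^1\one_{\Omega_*\setminus E_\alpha}\,d\alpha/\alpha$ are bounded by $1$ and tend to $0$ almost surely as $\alpha_0\to0$. Taking expectations, we see that there are arbitrarily small $\alpha$ with $\bP(E_\alpha)\ge p_0/2$.

Fix such an $\alpha$, and write $\tau=\tau_\alpha$ and $\delta=\alpha/\varepsilon$. Then $A_\tau\le\varepsilon\delta$ everywhere, and $|\Delta_\tau|\ge\delta$ on $E_\alpha$. For one of the $2n$ signed coordinate vectors $e$, the event
\[
E=E_\alpha\cap\{e\cdot\Gamma(0)^{-1}\Delta_\tau\le-c_1|\Delta_\tau|\},\qquad c_1=(\sqrt n\,\|\Gamma(0)\|)^{-1},
\]
has probability at least $p_0/(4n)$.

\medskip
\emph{Step 4: exchanging the copies is cheap.} We exchange the two copies at time $\tau$ with probability $\phi=\one_E\,\delta/|\Delta_\tau|\in[0,1]$. To do so, add an independent uniform variable to the filtration at time $\tau$. Let $\mathfrak s=-1$ if it is smaller than $\phi$, and $\mathfrak s=1$ otherwise. Put $\Delta'=\mathfrak s\Delta_{t_1}$ and $b=\phi\Delta_\tau$, so that $|b|\le\delta$. The martingale of $\Delta'$ is
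\[
\Delta'_r=\Delta_r-2b_r\ \text{ for }r<\tau,\qquad\Delta'_r=\mathfrak s\Delta_r\ \text{ for }\tau\le r\le t_1 .
\]
Hence
\[
\cB_{t_1}(\Delta')-\cB_{t_1}(\Delta_{t_1})=4\,\bE\Big[Q(0)b_{0-}\cdot b_{0-}-\int_0^\tau\dot\kappa\, b_r\cdot b_r\,dr\Big]+4\,\bE\int_0^\tau\dot\kappa\,\Delta_r\cdot b_r\,dr .
\]
By \eqref{eq:Q} and It\^o's formula for $Q(r)b_r\cdot b_r$, the first expectation is at most $\bE[Q(\tau)b\cdot b]$. This is at most $\varepsilon\delta^2$, because $\tau$ is good on $E$. The second expectation is at most $C\delta\,\bE A_\tau\le C\varepsilon\delta^2$.

Now add an independent fair sign $\iota$ to $\cF_{0-}$, and set $\zeta=S_{t_1}+\iota\Delta'$. This variable equals $Y^1_{t_1}$ or $Y^2_{t_1}$ according to the fair sign $\iota\mathfrak s$, which is independent of both copies. So $\zeta$ has the law of $Y_{t_1}$. Averaging over $\iota$ gives $\cS_{t_1}(\zeta)=\cS_{t_1}(S_{t_1})+\cB_{t_1}(\Delta')$. Averaging over the two copies gives $\cS_{t_1}(Y_{t_1})=\cS_{t_1}(S_{t_1})+\cB_{t_1}(\Delta_{t_1})$. Thus
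\begin{equation}\label{eq:loss}
\cS_{t_1}(\zeta)\le\cS_{t_1}(Y_{t_1})+C\varepsilon\delta^2 .
\end{equation}

\emph{Step 5: exchanging initial points gains more.} Since $\zeta_{0-}=Y_{0-}-2\iota b_{0-}$, we can write
\[
e\cdot\Gamma(0)^{-1}\zeta_{0-}=e\cdot p(\xi)+\iota\,\delta\,g(\xi).
\]
By the definition of $E$, the function $g$ vanishes outside $B$, and it satisfies $0\le g\le C$ and $\bE g(\xi)\ge c_1p_0/(2n)$. Hence $\int_Bg\,dx\ge2c_2$ for a constant $c_2>0$. Let $h=\sqrt\varepsilon\,\delta$ and $B_h=B\cap(B-he)$. For fixed $\varepsilon$, the measure of $B\setminus B_h$ tends to $0$ with $\alpha$. We may therefore assume that $\alpha$ was chosen so small that $\int_{B_h}g\,dx\ge c_2$.

Using one more independent uniform variable in $\cF_{0-}$, define $\xi'$ as follows. If $\xi$ and $\xi+\iota he$ both lie in $B$, let $\xi'=\xi+\iota he$ with probability $\rho_0/\rho(\xi)$. In all other cases let $\xi'=\xi$. For $x\in B_h$, this moves the mass $\frac12\rho_0\,dx$ from $x$ to $x+he$ and the same mass back. So $\xi'$ has law $m_0$. By \eqref{eq:S}, taking $\xi'$ as the initial state changes $\cS_{t_1}(\zeta)$ by
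\begin{align*}
-2\,\bE\big[\Gamma(0)^{-1}\zeta_{0-}\cdot(\xi'-\xi)\big]
&=-\rho_0h\int_{B_h}\Big[e\cdot\big(p(x)-p(x+he)\big)+\delta\big(g(x)+g(x+he)\big)\Big]dx\\
&\le Ch^2-\rho_0c_2h\delta .
\end{align*}
Combining this with \eqref{eq:loss}, we obtain on the new basis
\[
\cS_{t_1}(\zeta)-\cS_{t_1}(Y_{t_1})\le\big(C\varepsilon-\rho_0c_2\sqrt\varepsilon\big)\delta^2 .
\]
For small $\varepsilon$ the right-hand side is negative, which contradicts Proposition~\ref{prop:inter}. \hfill$\blacksquare$

\section{NO JUMP AT THE FINAL TIME}\label{sec:final}

The previous section used the noise that comes after time $t$, so it says nothing about the last jump $j:=\Lambda_T-\Lambda_{T-}$. We now spread part of this jump over the interval $I=[T-s,T]$ and correlate it with the noise. Doing so creates an unwanted drift. Condition \eqref{eq:N2} lets us remove one part of that drift with $v$, and hide the other part in the noise by a change of measure that preserves the terminal law.

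\begin{prop}\label{prop:final}
Assume \eqref{eq:N1}. Let $u$ be a relaxed control with terminal law $\nu$ and $\bP(\sD(T)j\ne0)>0$. There are $c_0,C>0$ and, for all small $s>0$, a relaxed control $\hat u$ with
\[
\|\hat u\|^2\le\|u\|^2-c_0\sqrt s ,
\]
whose terminal law $\hat\nu$ has the same mean as $\nu$ and satisfies $W_2(\hat\nu,\nu)\le Cs$. If \eqref{eq:N2} holds too, one can take $\hat\nu=\nu$.
\end{prop}

If \eqref{eq:N2} is not assumed, we set $O_2=0$ and $O_3=0$ in this section. Constants do not depend on $s$.

\subsection{CONSTRUCTION OF A DENSITY}

Choose $a\in\im\sD(T)^*$ with $\bP(a\cdot j\ne0)>0$. Then $\sD(T)a\ne0$, so $O_1(t)a\ne0$ for $t$ near $T$. Recall that $\bE[j|\cF_{T-}]=0$. For a large constant $C_0$, set
\[
\vartheta=\tfrac14\one_{\{\bE[|j|\,|\cF_{T-}]\le C_0\}}\big(\sgn(a\cdot j)-\bE[\sgn(a\cdot j)|\cF_{T-}]\big),\qquad\bar\jmath=\bE[\vartheta j|\cF_{T-}].
\]
Then $|\vartheta|\le1/2$, $\bE[\vartheta|\cF_{T-}]=0$, the variable $\bar\jmath$ is bounded, and $a\cdot\bE\bar\jmath>0$.

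\begin{lem}\label{lem:density}
For small $s$ there is an $\cF_T$-measurable $\Theta$, with $|\Theta|\le1/2$, such that the process $y_t=\bE_t[\Theta(\Lambda_T-\Lambda_t)]$ satisfies
\[
|y_t|\le C\qquad\text{and}\qquad\Theta_t=-\int_{T-s}^tO_2y\cdot dw\qquad\text{for }T-s\le t<T .
\]
Moreover $\bE[\Theta j]\to\bE\bar\jmath$ as $s\to0$.
\end{lem}

\begin{proof}
Write $d\langle\Lambda,w\rangle=z\,dt$, where $\bE\int_0^T|z|^2dt<\infty$. Let $\theta$ be a continuous adapted process on $I$ with $\bE\sup_I|\theta|^2<\infty$. Define successively
\[
\chi=\Big(1-2\sup_I|\theta|\Big)_+\one_{\{\int_I|z|dr\le1\}},\qquad\hat y_t=\chi\bar\jmath-\int_t^TzO_2\hat y\,dr,\qquad\theta'_t=-\int_{T-s}^tO_2y\cdot dw .
\]
Here the linear equation for $\hat y$ is solved path by path, and $y$ is the optional projection of $\hat y$. By Gronwall's lemma, $\hat y$ is bounded and depends on $\theta$ in a Lipschitz way for the supremum norm. By Doob's inequality, $\theta\mapsto\theta'$ has Lipschitz constant $C\sqrt s$ for the norm $(\bE\sup_I|\theta|^2)^{1/2}$. For small $s$, let $\theta$ be its fixed point.

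On the event that $|\theta|$ has reached $1/2$ by time $t$, we have $\chi=0$, hence $\hat y=0$ and $y_t=0$. So $\theta$ stops when it reaches that level, and $\sup_I|\theta|\le1/2$. Set $\Theta=\theta_T+\chi\vartheta$. Then $|\Theta|\le1/2$ by the definition of $\chi$. Since $\chi$ and $\theta_T$ are $\cF_{T-}$-measurable, for $T-s\le t<T$ we have $\Theta_t=\theta_t$ and
\[
\bE_t[\Theta(\Lambda_T-\Lambda_t)]=\bE_t\Big[\chi\bar\jmath-\int_t^TzO_2y\,dr\Big]=\bE_t\hat y_t=y_t .
\]
Finally $\bE[\Theta j]=\bE[\chi\bar\jmath]$. As $s\to0$, $\chi\to1$ in probability, because $\bE\sup_I|\theta|^2\le Cs$ and $\int_I|z|\,dr\to0$.
\end{proof}

\subsection{PROOF OF PROPOSITION \ref{prop:final}}

Enlarge the basis with an independent scalar Wiener process $\beta$ on $I$, with $\beta_{T-s}=0$. Let $\iota=\sgn\beta_T$. Its martingale vanishes up to time $T-s$, and on $I$ it satisfies $d\iota_t=\varpi_t\,d\beta_t$ with $\bE\int_I\varpi^2dt=1$. Define
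\[
\bQ=(1+\iota\Theta)\,\bP .
\]
Since $\iota$ is centred and independent of the original basis, \emph{all the original variables have the same joint law under $\bQ$ and $\bP$}. The density process is $\ell_t=1+\iota_t\Theta_t\in[1/2,3/2]$. By Bayes' formula, the $\bQ$-martingale with terminal value $\Lambda_T$ is $\widetilde\Lambda=\Lambda+\psi$, where
\[
\psi_t=\iota_ty_t/\ell_t\ \text{ for }T-s\le t<T,\qquad\psi_t=0\ \text{ otherwise.}
\]
The process $\psi$ is bounded, and it has mean zero under $\bQ$. By Girsanov's theorem and Lemma~\ref{lem:density},
\[
\widetilde w=w+\int O_2\psi\,dt\qquad\text{and}\qquad\widetilde\beta=\beta-\int\frac{\Theta_t\varpi_t}{\ell_t}\,dt
\]
are orthogonal $\bQ$-Wiener processes. Let $\widetilde v=v+O_3\psi$. By \eqref{eq:L}, the control $(\widetilde v,\widetilde\Lambda)$ with the noise $\widetilde w$ has terminal state
\begin{equation}\label{eq:newY}
Y+\int_I\big(\sigma O_2+\sG O_3-\dot\sD\big)\psi\,dt .
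\end{equation}
The integral is centred and bounded by $Cs$, and it vanishes under \eqref{eq:N2}. So the terminal law has the required properties.

Next we replace one component of the noise by $\widetilde\beta$. On $I$, set $a(t)=a/|O_1(t)a|$ and $o(t)=O_1(t)a(t)$. Then $|o(t)|=1$ and $\sigma(t)o(t)=\sD(t)a(t)$. With all integrals starting at $T-s$, define
\[
\hat w=\widetilde w+\int o\,(d\widetilde\beta-o\cdot d\widetilde w),\qquad H=\int a(t)\,(d\widetilde\beta-o\cdot d\widetilde w),\qquad\hat u=(\widetilde v,\widetilde\Lambda-H).
\]
By L\'evy's theorem, $\hat w$ is a $\bQ$-Wiener process. The two corrections cancel in the state equation, so $\hat u$ with the noise $\hat w$ still has the terminal state \eqref{eq:newY}.

It remains to compute the norm. Since $\psi$ is bounded and $\bE\int_I|v|\,dt=o(\sqrt s)$,
\[
\bE^{\bQ}\int_0^T|\widetilde v|^2dt=\bE\int_0^T|v|^2dt+o(\sqrt s).
\]
Under $\bQ$, the variable $H_T$ is $O(\sqrt s)$ in $L^2$ and is orthogonal to $\Lambda_{T-s}$. Moreover $\Lambda_T-\Lambda_{T-s}\to j$ in $L^2$. Thus
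\[
\bE^{\bQ}|\Lambda_T-H_T|^2=\bE|\Lambda_T|^2-2\,\bE^{\bQ}[j\cdot H_T]+o(\sqrt s).
\]
Up to an error $O(s)$ in $L^2$, we have $H_T=\int_Ia(t)\,d\beta-\int_Ia(t)\,o\cdot dw$. Indeed, $\psi$ is bounded, while $\sup_{t<T}|\Theta_t|$ and $\int_I|\varpi|\,dt$ are independent under $\bP$ and are both $O(\sqrt s)$ in $L^2$. The integral against $dw$ belongs to the original $\cF_{T-}$, so it is orthogonal to $j$ under $\bP$, and hence under $\bQ$. For the other integral, independence gives
\[
\bE^{\bQ}\Big[j\cdot\int_Ia(t)\,d\beta\Big]=\bE[\Theta j]\cdot\bE\Big[\iota\int_Ia(t)\,d\beta\Big]=\big(a(T)\cdot\bE\bar\jmath+o(1)\big)\sqrt{2s/\pi}.
\]
Since $a(T)\cdot\bE\bar\jmath>0$, the proposition follows. \hfill$\blacksquare$

\section{SOLVING THE MFC PROBLEM}\label{sec:solve}

\subsection{PROOF OF THEOREM \ref{thm:steer}}

Let $u$ be an optimal relaxed control in canonical form. By Proposition~\ref{prop:final}, $\sD(T)j=0$. So $Y$ is $\cF_{T-}$-measurable, and $Y=\lim_{t\uparrow T}Y_t$. By Proposition~\ref{prop:before} and Lemma~\ref{lem:strict}, $u$ is strict. We have shown that \emph{every optimal relaxed control is strict}.

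With Proposition~\ref{prop:compact} and Section~\ref{sec:reduction}, this gives
\begin{equation}\label{eq:C}
\cC(\nu)=\bar\cC(\bar\nu)+J_0+\tfrac12c(\widetilde\nu).
\end{equation}
So $\cC$ is lower semicontinuous for $W_1$, and it is attained when finite. The reduction turns controls adapted to a larger filtration into relaxed controls, so these bring nothing new.

\emph{Uniqueness.} Let $u^0\ne u^1$ be optimal strict controls, with terminal laws $\nu^0$ and $\nu^1$. Choose one of them with an independent fair coin in $\cF_{0-}$. The resulting relaxed control is not strict, so it is not optimal. Therefore
\begin{equation}\label{eq:strictcvx}
c\big(\tfrac12(\nu^0+\nu^1)\big)<\tfrac12\big(c(\nu^0)+c(\nu^1)\big).
\end{equation}
In particular $\nu^0\ne\nu^1$, which proves uniqueness.

\emph{Feedback form.} Fix $t<T$. Take two copies of the optimal strict control that share $\widetilde X(t)$ and are conditionally independent given it. As in the proof of Proposition~\ref{prop:inter}, follow the noise and the control of the first copy up to time $t$, and those of the second copy afterwards. The terminal law and the norm are unchanged. So this relaxed control is the optimal strict control, evaluated on the first initial state and the concatenated noise.

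It follows that the restriction of $(v,z)$ to $[t,T]$ takes the same value on two conditionally independent pasts. It is therefore a function of $\widetilde X(t)$ and of the increments of $w$ after $t$. Thus $\bE_t[s^{-1}\int_t^{t+s}(v,z)\,dr]$ is a function of $\widetilde X(t)$. Letting $s\to0$ at the Lebesgue points of $t\mapsto(v_t,z_t)\in L^2$, we see that $(v_t,z_t)$ is a function of $\widetilde X(t)$ for almost every $t$. Conditioning on $(t,\widetilde X(t))$ under $dt\otimes\bP$ gives a jointly Borel version. Undoing the change of controls completes the proof. \hfill$\blacksquare$

\subsection{SUFFICIENCY AND UNIQUENESS IN THEOREM \ref{thm:main}}

Let $\cC_{\rm rel}(\nu)$ be the right-hand side of \eqref{eq:C}. Even without \eqref{A1} or \eqref{A2}, it is lower semicontinuous for $W_1$ and satisfies $\cC_{\rm rel}\le\cC$. Its sublevel sets have bounded second moments, so they are compact for $W_1$. If $\Phi$ is admissible and the value is finite, $\cC_{\rm rel}+\Phi$ therefore has a minimizer $\nu$. Under \eqref{A1} and \eqref{A2}, the control that Theorem~\ref{thm:steer} associates with $\nu$ solves \eqref{eq:mfc}. This is the ``if'' part of (i).

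Suppose now that only \eqref{A1} holds, and that $\Phi$ is $W_2$-Lipschitz. Let $u$ be a canonical optimal relaxed control for $\widetilde\nu$. If $\bP(\sD(T)j\ne0)>0$, Proposition~\ref{prop:final} lowers $\cC_{\rm rel}$ by $c_0\sqrt s/2$ and raises $\Phi$ by at most $Cs$. This is impossible for small $s$. So $\sD(T)j=0$, and $u$ is strict by Proposition~\ref{prop:before} and Lemma~\ref{lem:strict}. This is the ``if'' part of (ii).

For (iii), take two optimal controls whose terminal laws have the same mean. If these laws were different, \eqref{eq:C}, \eqref{eq:strictcvx} and the convexity of $\Phi$ would make their average strictly better. So they are equal, and the controls coincide by Theorem~\ref{thm:steer}. If $\bar F=0$ and $\bar M=M$, the original problem already has the form of the problem for the deviation. The reduction \eqref{eq:normal} then applies without centring, and so does \eqref{eq:strictcvx}, whatever the means. \hfill$\blacksquare$

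\section{NECESSITY OF THE RANGE CONDITIONS}\label{sec:nec}

\subsection{PRELIMINARIES}

All controls in this section are strict. For a large $L\ge1$, take the weights
\[
\bar F=M=\bar M=0,\qquad N=I,\qquad R(t)=L^{-1}e^{L(T-t)}I .
\]
Then $P=0$, and \eqref{eq:normal} holds without centring, with $J=\frac12\|u\|^2$, $X(T)=Y$ and
\[
\sG(t)=e^{(T-t)F}G,\qquad\sigma(t)=e^{(T-t)F}\eta,\qquad\sD(t)=\sqrt L\,e^{-L(T-t)/2}e^{(T-t)F}D .
\]

We first show how controls approximate a final jump. Let $u^0$ be a control with terminal state $Y^0$, and let $a\in\R^k$. Define $u^s$ by adding $s^{-1/2}a\,\one_{[T-s,T]}$ to the first column of $z^0$. Up to $o(1)$ in $L^2$, its terminal state $Y^s$ is the sum of $\bE_{T-s}Y^0$ and the independent variable $s^{-1/2}(w_1(T)-w_1(T-s))\,\sD(T)a$. Therefore, as $s\to0$,
\begin{equation}\label{eq:burst}
\|u^s\|^2\to\|u^0\|^2+|a|^2,\qquad\mathrm{Law}(Y^s)\to\nu_0:=\mathrm{Law}\big(Y^0+g\,\sD(T)a\big)\ \text{ in }W_2,
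\end{equation}
where $g$ is a standard normal variable independent of $Y^0$.

\begin{lem}\label{lem:penalty}
Suppose that every control with terminal law $\nu_0$ satisfies $\|u\|^2>\|u^0\|^2+|a|^2$. Then \eqref{eq:mfc} has no optimal control for some bounded $W_1$-continuous $\Phi$.
\end{lem}

\begin{proof}
Let $i(r)=\inf\{\cC(\nu):W_1(\nu,\nu_0)\le r\}$ and $i_0=\lim_{r\downarrow0}i(r)$. By \eqref{eq:burst}, $2i_0\le\|u^0\|^2+|a|^2$. The function $i_0-i(r)$ is bounded and nondecreasing, and it tends to $0$ as $r\to0$. Set
\[
\varphi(r)=\min(r,1)+\frac1r\int_r^{2r}(i_0-i(r'))\,dr',\qquad\varphi(0)=0,\qquad\Phi=\varphi\big(W_1(\cdot,\nu_0)\big).
\]
Then $\varphi$ is bounded and continuous, and $\varphi(r)>i_0-i(r)$ for $r>0$. So $J+\Phi>i_0$ for every control, whether or not its terminal law is $\nu_0$. By the definition of $i_0$, the infimum of $J+\Phi$ equals $i_0$.
\end{proof}

\subsection{WHEN (A1) FAILS}

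There is a unit vector $e$ with $\eta^*e=0$ and $D^*e\ne0$. Let $k(t)=\sK(t)e\cdot e$. With $C$ independent of $L$,
\[
|\sigma(t)^*e|\le C(T-t),\qquad k(t)\le C(T-t)+L|D^*e|^2\exp\big(-(L-C)(T-t)\big).
\]
Since $k(T)=L|D^*e|^2$, we can fix $L$ so that $k(T)-k(t)\ge T-t$ on $[0,T]$.

Let $\cL_eu=e\cdot\cL u$. By \eqref{eq:kernel}, the operator $K_e=\cL_e\cL_e^*$ maps $y_0+\int h\cdot dw$ to $k_0y_0+\int kh\cdot dw$, where $y_0$ is $\cW^0$-measurable and $k_0=\Gamma(0)e\cdot e\le k(0)$. This has two consequences. First, $\bE[yK_ey]<k(T)\,\bE y^2$ for $y\ne0$, and hence
\begin{equation}\label{eq:strictnorm}
\bE|\cL_eu|^2<k(T)\|u\|^2\quad\text{for }u\ne0 .
\end{equation}
Second, since $|\sigma^*e|/(k(T)-k)$ is bounded, the equation
\[
y^0-\frac{K_ey^0}{k(T)}=e\cdot\xi+\int_0^T\sigma^*e\cdot dw
\]
has a solution $y^0\in L^2$.

The control $u^0=\cL_e^*y^0/k(T)$ satisfies $e\cdot Y^0=y^0$. It is thus a critical point of the quadratic functional $u\mapsto\|u\|^2-\bE(e\cdot Y)^2/k(T)$, and by \eqref{eq:strictnorm} it is the unique minimizer. Apply \eqref{eq:burst} with $a=\sD(T)^*e/|\sD(T)^*e|$. Then $b^2:=\int(e\cdot x)^2d\nu_0=\bE(y^0)^2+k(T)$. For every control, with $b>0$,
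\[
\|u\|^2\ge\|u^0\|^2+1+\frac{\bE(e\cdot Y)^2-b^2}{k(T)}\ge\|u^0\|^2+1-\frac{2b}{k(T)}\,W_2(\mu_T,\nu_0).
\]
The first inequality is strict unless $u=u^0$, and the terminal law of $u^0$ is not $\nu_0$. So Lemma~\ref{lem:penalty} applies.

Now take $\Phi=(1+b/k(T))\,W_2(\cdot,\nu_0)$, which is admissible and $W_2$-Lipschitz. Every control satisfies $J+\Phi>\frac12(\|u^0\|^2+1)$, and by \eqref{eq:burst} this number is the infimum. Hence \eqref{A1} is necessary in both (i) and (ii).

\subsection{WHEN (A1) HOLDS AND (A2) FAILS}

There is a vector $e$ with $\eta^*e=0$, $G^*e=0$ and $D^*e=0$, such that $f=F^*e$ satisfies $D^*f\ne0$. We show that a final jump along $\im D$ is much more expensive to imitate when $e\cdot Y$ must vanish exactly.

Let $f_t=f-e/(T-t)$. Since $G^*e=0$, the vectors $\sG(r)^*f_t$ are bounded for $t\le r\le T$. A Taylor expansion gives $D^*\exp((T-t)F^*)f_t=O(T-t)$. Hence
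\[
\sK(t)f_t\cdot f_t\le C(T-t)+CL(T-t)^2\exp(-L(T-t))\le C_1,
\]
with $C_1$ independent of $L\ge1$. For $x\perp e$, the Cauchy--Schwarz inequality gives
\[
(f\cdot x)^2=(f_t\cdot x)^2\le C_1\,\kappa(t)x\cdot x .
\]
Insert this in the first expression of \eqref{eq:norm}, and use $\kappa(0)\preceq\Gamma(0)^{-1}$ and \eqref{eq:pyth}. Martingales of $(\cW^t)$ are continuous at $T$, so letting $t\to T$ yields
\begin{equation}\label{eq:constrained}
\bE(f\cdot\cL u)^2\le C_1\|u\|^2\qquad\text{whenever }e\cdot\cL u=0 .
\end{equation}
Fix $L$ such that $|\sD(T)^*f|^2=L|D^*f|^2\ge4C_1$.

Next we construct a control $u^0$ with $e\cdot Y^0=0$. On some interval $[t_0,T)$ we have $|\sigma^*e|\le C(T-t)$ and $|\sD^*e|\ge(T-t)/C$. Let $u^0$ vanish before $t_0$, and on $[t_0,T)$ take
\[
z^0=-\frac{\sD^*e\,(\sigma^*e)^*}{|\sD^*e|^2},\qquad v^0=-\sG^*\,\Gamma(t_0)^{-1}\Big(\xi+\int_0^{t_0}\sigma\,dw\Big).
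\]
Then $z^0$ is bounded, and $Y^0=\int_{t_0}^T(\sigma+\sD z^0)\,dw$ is orthogonal to $e$.

Apply \eqref{eq:burst} with $a=r\,\sD(T)^*f/|\sD(T)^*f|$, where $r>0$. The law $\nu_0$ is carried by $e^\perp$, and $\int(f\cdot x)^2d\nu_0\ge4C_1r^2$. If a control $u$ has terminal law $\nu_0$, then \eqref{eq:constrained} applies to $u-u^0$. It gives $\|u\|\ge2r-C_2$, with $C_2$ independent of $r$. For large $r$, we get $\|u\|^2>\|u^0\|^2+r^2$, and Lemma~\ref{lem:penalty} applies. This completes the proof of Theorem~\ref{thm:main}. \hfill$\blacksquare$

\subsection*{APPENDIX: PROOF OF PROPOSITION \ref{prop:compact}}

Let $u^i$ be relaxed controls with $\|u^i\|^2\to c_*<\infty$, whose terminal laws converge narrowly to $\nu$. We construct a relaxed control with terminal law $\nu$ and $\|u\|^2\le c_*$. This proves both assertions.

Let $\mathbb T$ be the set of dyadic multiples of $T$ in $(0,T]$, and let $I^i=\int_0^\cdot v^i\,dt$. The variables $(\xi^i,w^i,I^i,(\Lambda^i_t)_{t\in\mathbb T},Y^i)$ are tight, for the uniform topology on continuous paths and the product topology on $(\R^k)^{\mathbb T}$. Along a subsequence they converge in law to some $(\xi,w,I,(\Lambda^\circ_t)_{t\in\mathbb T},Y)$. The energy $\int|\dot I|^2dt$ is lower semicontinuous for uniform convergence. Hence $I=\int_0^\cdot v\,dt$, and Fatou's lemma gives
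\[
\bE\int_0^T|v|^2dt+\bE|\Lambda^\circ_T|^2\le c_* .
\]

For $t\in\mathbb T$, let $\cF^\circ_t$ be generated by $\xi$ and by $w,I,\Lambda^\circ$ up to time $t$. We test against bounded continuous functions and use the $L^2$ bound for uniform integrability. This shows that $\Lambda^\circ$ is an $(\cF^\circ_t)$-martingale with $\bE[\Lambda^\circ_T|\xi]=0$, and that the increments of $w$ after $t$ are independent of $\cF^\circ_t$. Let $\cF_t$ be the completion of $\bigcap_{r>t,\,r\in\mathbb T}\cF^\circ_r$ for $t<T$, and let $\cF_T$ be the completion of $\cF^\circ_T$. Set $\cF_{0-}=\sigma(\xi)$ and $\Lambda_t=\bE_t\Lambda^\circ_T$. Then $u=(v,\Lambda)$ is a relaxed control with $\|u\|^2\le c_*$.

It remains to identify $Y$. For $t<T$, let $t^+$ be the first point after $t$ of the dyadic grid of mesh $2^{-l}T$. By orthogonality of martingale increments,
\[
\bE\int_0^T|\Lambda^i_{t^+}-\Lambda^i_t|^2dt\le2^{-l}T\,\bE|\Lambda^i_T|^2 .
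\]
So by \eqref{eq:L}, $Y^i$ lies within some $\varepsilon_l\to0$ in $L^2$, uniformly in $i$, of
\[
\xi^i+\int_0^T\sigma(t^+)\,dw^i+\int_0^T\sG(t^+)\,dI^i-\int_0^T\dot\sD(t)\Lambda^i_{t^+}\,dt+\sD(T)\Lambda^i_T .
\]
This is a continuous function of finitely many coordinates, so the same bound holds for the limit variables. As $l\to\infty$, backward martingale convergence gives $\Lambda^\circ_{t^+}\to\Lambda_t$ in $L^2$ for each $t<T$. Therefore $Y=\xi+\int_0^T\sigma\,dw+\cL u$. \hfill$\blacksquare$

\end{document}
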